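# Relevance Queries without the Read-Once Promise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relevance query asks whether a given projection of an unknown Boolean function depends on a given variable. Such queries were introduced for identifying functions promised to be read-once. We ask which functions they identify when nothing is promised, so that the answers must form a test excluding every other Boolean function. The shortest test for a read-once function of $n$ variables, at least two of them relevant, has exactly $n+d+2$ membership and relevance queries, where $d$ is the number of non-leaf children of the root of its tree. Counting true points of projections, a stronger operation under the promise, may require $2^{\Omega(\sqrt n)}$ queries. For projection-closed classes, short tests imply identification with few queries, and the finite bases whose read-once functions have short tests are characterized. In general, functions with polynomial tests are, up to projections, exactly those in PSPACE/poly, even if each relevance query fixes only three variables. A test of linear length can take exponentially many queries to find.

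**Keywords:** query learning, exact identification, checking test, read-once Boolean function, relevant variable, polynomial space.

## 1 Introduction

We study what can be established about an arbitrary Boolean function $f$ by asking which variables its projections depend on. The model is due to Chistikov [4]. Besides membership queries (MQ), which return values of $f$, a learner may choose a partial assignment $p$ and ask

(RQ) whether the projection $f_p$ depends on a specified variable;

(CRQ) for the number of variables on which $f_p$ depends.

It is shown in [4] that a read-once function is identified by $O(n^2)$ relevance queries (RQ) or by $O(n\log^2 n)$ counting relevance queries (CRQ), together with one membership query. As is customary in exact learning [1], the target is promised to belong to the class being learned.

The first algorithm of [4] hardly needs this promise. It repeatedly finds two variables, each of which can make the other irrelevant, and merges them. The merging step is correct for every Boolean function, so at most $2n$ answers single out a read-once function among all $2^{2^n}$ candidates. With membership queries alone, this takes $2^n$ answers for every function. We are thus led to a question that appears not to have been asked: *which Boolean functions can be identified with relevance queries if nothing is promised?*

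Let $t(f)$ be the least number of membership and relevance answers that determine $f$ among all Boolean functions, and let $t^*(f)$ be the maximum of $t$ over the projections of $f$. Our answer has three parts.

First, we find $t(f)$ exactly for every read-once function (Theorem 1). Its largest value is $\lfloor 3n/2\rfloor+2$. We compare this with *sum queries* [19], which return the number $S(f_p)$ of true points of $f_p$. Under the promise, a sum query answers a counting relevance query [4]. Without it, the worst read-once functions need $2^{n^{1/2+o(1)}}$ sum queries (Theorem 2).

Second, a single algorithm identifies every Boolean function $f$ with $O(n\,t^*(f)^2)$ queries (Theorem 3). Over a finite basis extending the standard one, read-once functions have tests of either linear or exponential worst-case length. The outcome is decided by one family from Stetsenko's list [17] of minimal non-read-once functions (Theorem 4).

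Third, short tests reach far beyond formulae. Projections of functions with polynomial tests form exactly the class PSPACE/poly, and relevance queries fixing three variables suffice (Theorem 5). Moreover, $t^*$ cannot be replaced with $t$ in Theorem 3: some functions with linear tests take $2^{\Omega(n)}$ queries to identify (Theorem 6).

Earlier tests for read-once functions, which are teaching sets in the sense of [9], consist of membership queries and exclude only read-once alternatives [18,5]. Over the basis of all $l$-variable functions their worst-case length is $\Theta(n^l)$, provided all variables are relevant [5]. Under the promise, $O(n^{l+2})$ membership and subcube identity queries suffice for identification [6,5], and a dichotomy over bases is known for subcube parity queries [20]. The closest result without a promise is due to Lozin et al. [15]: a read-once function is determined by its Chow parameters, that is, by sums with at most one fixed variable, if and only if it is a threshold function.

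Several of our techniques have known origins. Theorem 3 adapts the principle of Hellerstein et al. [12] that, for membership queries and projection-closed classes, polynomial teaching implies polynomial learning; see also [2] for general query types. The random choice in Theorem 2 is in the spirit of Krause and Pudlák [13]. The construction for Theorem 5 uses reversible pebbling [3] and ideas from PSPACE-completeness proofs for reconfiguration [11,10]. Here the *entire* cube, including all meaningless configurations, must fall into only a few connected parts.

## 2 Preliminaries

Elements of $\{0,1\}^n$ are called *points*. Two points differing in one variable form an *edge*, and connectivity of a set of points refers to these edges. A partial assignment $p$ is identified with the subcube of points that agree with it. The *projection* $f_p$ is a function of the variables not assigned by $p$. A variable is *relevant* to a function if flipping it changes the value at some point. The *level sets* of $f$ are $f^{-1}(0)$ and $f^{-1}(1)$. We write $x^1=x$ and $x^0=\overline x$.

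A function is *read-once over a basis* $B$ if it has a formula over $B$ in which each variable occurs at most once. The default basis is $\{\wedge,\vee,\neg,0,1\}$. A non-constant read-once function over this basis has a unique *tree*. Its leaves are literals of the relevant variables, and its internal nodes have at least two children and are labeled alternately with $\wedge$ and $\vee$.

All algorithms are deterministic. An algorithm is *reliable* if it never outputs a function other than the target, whatever Boolean function the target is. It is allowed to give up. A *test* for $f$ is a set of queries on which no other function of the same variables gives the same answers as $f$. Except in Section 4, tests consist of membership and relevance queries. Thus $t(f)$ is the least length of a test, and $t^*(f)=\max_p t(f_p)$. A reliable algorithm that outputs $f$ must have made at least $t(f)$ queries.

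A counting relevance query can be replaced with $n$ relevance queries. Conversely, $x$ is relevant to $f_p$ exactly when substituting $0$ for $x$ decreases the number of relevant variables. Hence our statements on polynomial and exponential complexity also hold for counting queries.

A *rule* $p\rhd x$ consists of a partial assignment $p$ and a variable $x$ not assigned by it. Its *width* is the number of variables assigned by $p$. Its *edges* are the edges in direction $x$ inside the subcube $p$, so the rule may be read as "$x$ may be flipped if $p$ holds". A rule is *valid* for $f$ if $x$ is irrelevant to $f_p$, that is, if $f$ is constant on each of its edges.

The edges of a set of rules $\Gamma$ split the cube into connected components, which we call *cells*. Their number is denoted by $c(\Gamma)$.

**Lemma 1.** *The value $t(f)$ is the minimum of $|\Gamma|+c(\Gamma)$ over all sets $\Gamma$ of rules valid for $f$. If both level sets of $f$ are non-empty and connected, the minimum is attained with $c(\Gamma)=2$.*

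*Proof.* The queries confirming $\Gamma$, together with one membership query in each cell, form a test. We call such tests *standard*.

Conversely, take any test. Let $\Gamma$ be the rules given by its answers "irrelevant". Suppose that it also has $a$ answers "relevant" and $b$ membership queries. For each answer "relevant", choose one edge witnessing it. Adding these edges to those of $\Gamma$ leaves at least $c(\Gamma)-a$ components. If some component contains no queried point, negating $f$ on it preserves all answers. Therefore $a+b\ge c(\Gamma)$.

Finally, if both level sets are connected and $c(\Gamma)>2$, some edge inside a level set joins two cells. This edge is itself a valid rule, and adding it does not change $|\Gamma|+c(\Gamma)$. ∎

For example, parity has no valid rules, so its shortest test has length $2^n$.

## 3 Read-once functions: shortest tests

Merging variables in pairs spends two rules per merge. We shall see that one rule is enough everywhere except near the root.

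For a node $v$ of the tree of $f$, let $f^v$ be the function represented by its subtree, and let $X_v$ be its set of variables. A rule on $X_v$ that is valid for $f^v$ is also valid at all ancestors of $v$.

**Claim 1.** *For each node $v$ there exist a set $\Gamma_v$ of $|X_v|-1$ rules on $X_v$ valid for $f^v$, a variable $e_v\in X_v$, and partial assignments $p_v^0,p_v^1$ on $X_v$ forcing $f^v$ to $0$ and $1$, respectively, such that:*

1) *every point with $f^v=\sigma$ can be moved into the subcube $p_v^\sigma$ along edges of $\Gamma_v$;*
2) *if $e_v$ may also be flipped unconditionally, then $\{0,1\}^{X_v}$ becomes one cell;*
3) *if $v$ is labeled with $\vee$ (with $\wedge$), then adding one valid rule $\kappa_v$ to $\Gamma_v$ makes the true points (the false points) of $f^v$ one cell.*

*Proof.* For a leaf, no rules are needed. By duality it suffices to consider a node $v$ labeled with $\vee$, with children $1,\dots,k$ for which the claim holds. Let $\Gamma_v$ consist of all $\Gamma_i$ and the rules
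$$p_i^1\rhd e_{i+1},\qquad i=1,\dots,k-1 .$$
These rules are valid, and $|\Gamma_v|=|X_v|-1$. Put $e_v=e_1$ and $p_v^1=p_k^1$, let $p_v^0$ be the union of all $p_i^0$, and let $\kappa_v$ be $p_k^1\rhd e_1$.

Suppose that $f^i=1$ at the current point and that a rule $p_i^1\rhd e_j$ with $j\ne i$ is available. Then the block $X_j$ can be overwritten with any values, with no net change elsewhere. Indeed, move $X_i$ into $p_i^1$, apply property 2 to $X_j$, and move $X_i$ back.

Fix a true point $\gamma_j$ of each $f^j$. If some $f^i=1$, overwrite the blocks after $X_i$ successively with the points $\gamma_j$, and then move $X_k$ into $p_k^1$. If all $f^i=0$, move each $X_i$ into $p_i^0$. This proves property 1.

If $e_1$ may always be flipped, then $X_1$ can be overwritten with $\gamma_1$, and the other blocks follow. Every point reaches $(\gamma_1,\dots,\gamma_k)$, which is property 2. With $\kappa_v$, every true point reaches this point by overwriting the blocks in cyclic order, starting after a block of value $1$. This gives property 3. ∎

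**Theorem 1.** *Let $f$ be a read-once function of $n$ variables, at least two of which are relevant. If the root of its tree has $d$ non-leaf children, then $t(f)=n+d+2$.*

*Proof.* By duality, assume that the root $v$ is labeled with $\vee$. Let it have $\lambda$ children that are leaves.

Take $\Gamma_v$, the rule $\kappa_v$, a rule of width $0$ for each irrelevant variable, and the rules $\kappa_i$ for the $d$ non-leaf children. This gives $n+d$ valid rules. By Claim 1, the true points of $f$ form one cell. The false points of each $f^i$ form one cell as well, since child $i$ is a leaf or is labeled with $\wedge$. The set $f^{-1}(0)$ is the product of these sets and the cube of irrelevant variables, so it is one cell. Thus $t(f)\le n+d+2$.

In particular, both level sets are connected. By Lemma 1, it remains to show that a valid set $\Gamma$ with two cells contains at least $n+d$ rules.

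Each of the $n-\lambda$ variables that are not children of the root takes both values on $f^{-1}(0)$. Hence it is flipped by a rule of $\Gamma$ that has an edge in $f^{-1}(0)$.

Next, each of the $\lambda+d$ functions $f^i$ takes both values on $f^{-1}(1)$. Hence some rule $p\rhd x$ of $\Gamma$ with $x\in X_i$ has an edge on which $f^i$ changes. If all the other functions $f^j$ could be made $0$ inside $p$, then $x$ would be relevant to $f_p$. So $p$ forces one of them to $1$, and this rule has no edge in $f^{-1}(0)$.

All the rules found are distinct, and their number is $(n-\lambda)+(\lambda+d)=n+d$. ∎

**Remark.** For constants and literals, Lemma 1 gives $t(f)=n+1$. For $n\ge3$, the maximum over all read-once functions is $\lfloor 3n/2\rfloor+2$, attained by $x_1x_2\vee x_3x_4\vee\cdots$.

## 4 Sum queries: exponential lower bound

In this section, a query supplies $p$ and returns $S(f_p)$. Membership, subcube identity and subcube parity queries can each be answered by one sum query, so the lower bound below applies to them too.

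**Theorem 2.** *Let $n=4m^2$, where $m$ is a power of $2$. For some monotone read-once function of $n$ variables, every test consisting of sum queries has length at least $(4/3)^m$. On the other hand, every read-once function of $n$ variables has such a test of length $2^{O(\sqrt n\log n)}$.*

*Proof.* The identity $g\oplus h=g\overline h\vee\overline g h$ gives a formula for $u_1\oplus\dots\oplus u_m$ with gates $\wedge,\vee$ and $m^2$ leaves labeled with literals. Replace each leaf with its own copy of $(x_1\vee x_2)\wedge(x_3\vee x_4)$ on new variables. Let $f$ be the resulting function.

In each copy, independently and uniformly, choose one *active* variable. Set the other variable of its clause to $0$ and both variables of the other clause to $1$. Give the active variable the value of the literal that labeled the leaf. This defines an injection $\iota\colon\{0,1\}^m\to\{0,1\}^n$ with $f(\iota(u))=u_1\oplus\dots\oplus u_m$. Let $f'$ be obtained by negating $f$ on the image of $\iota$.

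For a fixed $p$, the set $\iota^{-1}(p)$ is empty or is a subcube. Parity is balanced on subcubes of positive dimension, so $S(f'_p)=S(f_p)$ unless $\iota^{-1}(p)$ is a single point. The latter requires $p$ to assign variables in at least $m$ copies. In each of these copies, independently and with probability at least $1/4$, a given assigned variable receives the opposite constant. This makes $\iota^{-1}(p)$ empty.

Thus $p$ distinguishes $f'$ from $f$ with probability at most $(3/4)^m$. Any set of fewer than $(4/3)^m$ queries therefore fails to exclude some $f'$.

For the upper bound we use Chow's argument [7]. By a theorem of Lee [14], a function $f$ with a formula over $\{\wedge,\vee,\neg\}$ having at most $n$ leaves admits a real polynomial $P$ of degree at most $\sqrt n$ that is positive on $f^{-1}(1)$ and negative on $f^{-1}(0)$. Query all $p$ that assign at most $\sqrt n$ variables. If $g$ gives the same answers, then $\sum_\alpha(f(\alpha)-g(\alpha))P(\alpha)=0$. Each point with $f(\alpha)\ne g(\alpha)$ contributes a positive term, so $g=f$. ∎

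## 5 Arbitrary functions: universal algorithm

A test verifies a given hypothesis. To find the hypothesis, we run tests of suitably chosen projections.

**Claim 2.** *Let $K$ be a non-empty set of $n$-variable functions $g$ with $t^*(g)\le\tau$. For an arbitrary target $f$, at most $\tau(\log_{3/2}|K|+1)$ queries suffice either to identify $f$ reliably or to establish that $f\notin K$.*

*Proof.* Suppose that $|K|\ge2$. Let $\mu(p)$ be the largest fraction of the functions $g\in K$ that share the same projection $g_p$. For the empty assignment, $\mu=1/|K|\le1/2$. Among all $p$ with $\mu(p)\le2/3$, choose one that assigns the most variables.

We claim that $\mu(p)>1/3$. If $p$ assigns all variables, then $\mu(p)\ge1/2$. Otherwise, split $p$ into two halves along a free variable. On each half, more than $2/3$ of the functions agree, so more than $1/3$ agree on both.

Let $h$ be a most frequent projection at $p$. Run a shortest test for $h$ inside the subcube $p$. With at most $\tau$ queries, this decides whether $f_p=h$. Keep only the functions of $K$ consistent with the outcome. In either case, $K$ stays non-empty and shrinks to at most $2/3$ of its size.

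Repeat until one function remains, and run its shortest test. ∎

**Fig. 1.** Algorithm $\mathcal B_1$: identification of an arbitrary function

> For $\tau=1,2,4,\dots$:
>
> 1. Let $K_\tau$ be the set of all $n$-variable functions $g$ with $t^*(g)\le\tau$.
> 2. If $K_\tau\ne\emptyset$, apply the procedure of Claim 2 to $K_\tau$.
> 3. If the target has been identified, output it and stop.

**Theorem 3.** *Algorithm $\mathcal B_1$ identifies every Boolean function $f$ of $n\ge1$ variables with $O(n\,t^*(f)^2)$ queries. Consequently, a class closed under projections can be reliably identified with polynomially many queries if and only if its functions have tests of polynomial length.*

*Proof.* There are $2^{O(n)}$ possible queries, and a function is determined by a test together with its answers. Hence $|K_\tau|\le2^{O(n\tau)}$, and iteration $\tau$ makes $O(n\tau^2)$ queries. The algorithm stops at some $\tau<2t^*(f)$, and summation gives the bound.

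On a class closed under projections, a polynomial bound on $t$ gives a polynomial bound on $t^*$. The converse holds because reliable identification of $f$ takes at least $t(f)$ queries. ∎

For instance, a function with a decision tree of $s$ leaves has $t^*\le s(n+1)$, so $\mathcal B_1$ identifies it with polynomially many queries in $n$ and $s$. We make no claim about the running time of $\mathcal B_1$.

Now consider read-once functions over other bases. Call a function of $k\ge2$ variables *antipodal* if one of its level sets consists of two opposite points. Up to negations of inputs and output, these are the functions $x_1\cdots x_k\vee\overline x_1\cdots\overline x_k$ from Stetsenko's list [17]. The following observation belongs to the theory of connected Boolean functions, cf. [8].

**Claim 3.** *If $\varphi$ has no antipodal projection, then every non-empty level set of every projection of $\varphi$ is connected.*

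*Proof.* Otherwise, take a projection with the fewest variables that has a disconnected level set $L$. Points from different components of $L$ cannot lie in a common smaller subcube, so they are opposite. Each point has only one opposite. Hence $L$ consists of two opposite, non-adjacent points, and the projection is antipodal. ∎

**Theorem 4.** *Let $B\supseteq\{\wedge,\vee,\neg,0,1\}$ be a finite basis.*

1) *If no function in $B$ has an antipodal projection, then read-once functions of $n$ variables over $B$ have $t^*=O(n)$. They can be reliably identified in polynomial time, and also, by another algorithm, with $O(n^2\log n)$ queries.*
2) *Otherwise, some read-once functions of $n$ variables over $B$ have $t=2^{\Omega(n)}$.*

*Proof.* For part 1, let $l$ be the largest arity in $B$. We generalize the merging step of [4]. Maintain a projection $g$ of the target. While $g$ has at least two variables, perform one of the following steps.

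If some variable is irrelevant to $g$, fix it to $0$. Otherwise, try all sets $M$ of between $2$ and $l$ variables, and all non-constant functions $\varphi$ on $M$ with connected level sets. Regard each edge of $\{0,1\}^M$ on which $\varphi$ is constant as a rule, and ask whether all these rules are valid for $g$.

If they are, then $g$ depends on $M$ only through $\varphi$. Fix all variables of $M$ but one so that $\varphi$ becomes a literal $x^\sigma$. The function $g$ is recovered from the new projection by substituting $\varphi^\sigma$ for $x$. If no pair $(M,\varphi)$ succeeds, give up.

When one variable remains, make two membership queries. This algorithm is reliable and runs in polynomial time.

If the target is read-once over $B$, then so is $g$. Suppose that all variables of $g$ are relevant, and take a minimal subformula containing at least two of them. Each argument of its top gate expresses a constant or a literal. Thus the subformula expresses a non-constant projection of a function in $B$, up to negations of inputs. By Claim 3 it is a suitable $\varphi$, so the algorithm does not give up.

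The $O(1)$ successful queries of each step and the final membership queries form a test of length $O(n)$. The class is closed under projections, so $t^*=O(n)$. Each step is described by $O(\log n)$ bits, so the class contains $2^{O(n\log n)}$ functions. Claim 2 now gives the bound $O(n^2\log n)$.

For part 2, some function of $k\ge2$ variables that is read-once over $B$ has exactly two true points, and they are opposite. The conjunction of $\lfloor n/k\rfloor$ copies on disjoint variables has $2^{\lfloor n/k\rfloor}$ components of true points. Any valid set of rules has at least that many cells, and Lemma 1 applies. ∎

Thus the promise can be dropped when the standard basis is extended by finitely many monotone gates and by the multiplexer $\overline xy\vee xz$. It cannot be dropped once $x\oplus y$ is added.

## 6 Short tests: polynomial space

We now require a short test only for the function itself. The algorithm in Fig. 2 is reliable and makes $O(N^4)$ queries on functions of $N$ variables. Its relevance queries are non-adaptive.

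**Fig. 2.** Algorithm $\mathcal B_2$: relevance queries of width three

> 1. Query all rules of width at most $3$, and let $\Gamma$ be the set of valid ones.
> 2. If $c(\Gamma)>3$, give up.
> 3. Make one membership query in each cell, and output $\Gamma$ with the answers.

The power of this algorithm comes from the next lemma, whose proof is postponed until Section 7. Components of a binary relation are those of the corresponding undirected graph, and circuits have fan-in at most two.

**Lemma 2.** *Let $g$ be a function of $m$ variables. Let $H$ be a reflexive relation on $\{0,1\}^m$, recognized by a circuit of size $s\ge m$, whose components are the non-empty level sets of $g$. Then $g$ is a projection of a function $G$ of $O(s)$ variables that has a valid set of $O(s)$ rules of width at most $3$ with at most three cells. In particular, $t(G)=O(s)$.*

Taking for $H$ the relation $g(u)=g(u')$, we see that every function with a circuit of size $s\ge m$ is a projection of a function with a test of length $O(s)$. Much harder functions are covered as well. Recall that PSPACE/poly consists of the sequences of functions computable in polynomial space with advice of polynomial length.

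**Theorem 5.** *For a sequence of Boolean functions $g^n$ of $n$ variables, the following are equivalent:*

(a) *the sequence belongs to PSPACE/poly;*

(b) *each $g^n$ is a projection of a function $G^n$ of $n^{O(1)}$ variables with $t(G^n)=n^{O(1)}$;*

(c) *each $g^n$ is a projection of a function $G^n$ of $n^{O(1)}$ variables that is identified by $\mathcal B_2$.*

*Proof.* Statement (c) implies (b), since the queries of $\mathcal B_2$ form a test.

Assume (b). As advice, take a shortest standard test for $G^n$, its answers, and the assignment inducing $g^n$. The value of $G^n$ at a point is the value at the queried point of the same cell. Adjacency under the rules is decidable in polynomial time, so Savitch's algorithm [16] finds that queried point in polynomial space. This proves (a).

Assume (a), and fix $n$ and the advice. The machine halts in fewer than $2^k$ steps, where $k=n^{O(1)}$. Consider words $u$ consisting of an encoded configuration, with the input bits stored verbatim, and a $k$-bit counter. Call $u$ *terminal* if its counter is $2^k-1$. The *verdict* of a terminal word is $1$ if its state field holds the accepting state, and $0$ otherwise.

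Take a polynomial-size circuit $\Phi$ that performs one step of the machine and increments the counter. It leaves halting configurations unchanged. It may act arbitrarily on malformed configurations, but it increments their counters too. Iterating $\Phi$ takes every word $u$ to a terminal word, whose verdict we denote by $g(u)$. Fixing everything except the input bits to its initial value shows that $g^n$ is a projection of $g$.

Let $H$ relate each word to itself, each non-terminal word $u$ to $\Phi(u)$, and any two terminal words with equal verdicts. This relation has a polynomial-size circuit, and its components are the level sets of $g$. Take $G^n$ from Lemma 2. Further valid rules can only merge cells, so $\mathcal B_2$ identifies $G^n$. This proves (c). ∎

**Remark.** For a language in PSPACE, the construction produces a standard test and its answers in polynomial time. Hence it is PSPACE-hard to evaluate a function at a given point from a standard test, even one with rules of width at most three. Note also that projections cannot be omitted from Theorem 5, since parity has $t=2^n$.

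## 7 Proof of Lemma 2

We use two registers, at least one of which is locked at any moment. The lock can pass to the other register only after marks placed on the circuit have verified that the two contents are related by $H$. Until the last step of the proof, $H$ may have any number of components. This generality is needed in Section 8.

First normalize the circuit. Computing each gate together with its negation gives a monotone circuit of size $O(s)$ with one *literal node* for each of the $4m$ input literals. By inserting *copy nodes*, each with one predecessor, we ensure the following:

- each $\wedge$-node or $\vee$-node has two distinct predecessors and at most one successor;
- each literal or copy node has at most two successors;
- the output $o$ is a copy node without successors.

Let $W$ be the cube whose variables are two $m$-bit *registers* $a^1,a^2$ (the inputs of the circuit), two *locks* $\ell_1,\ell_2$, and a *mark* $y_v$ for each node $v$. A literal node is *supported* if its literal is true. Any other node is supported if its operation, applied to the marks of its predecessors, gives $1$. We impose $O(s)$ *conditions*, each on at most three variables:

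(C$_v$) if $y_v=1$, then $v$ is supported;

(L1) at least one lock equals $1$;

(L2) if both locks equal $1$, then $y_o=1$.

A point $w\in W$ is *proper* if it satisfies all conditions. At a proper point, every node with mark $1$ evaluates to $1$ in the circuit, so $y_o=1$ implies $(a^1,a^2)\in H$. The *active register* is $a^1$ if $\ell_1=1$, and $a^2$ otherwise. Its content is denoted by $\omega(w)$.

Let $q$ be the assignment that sets $\ell_1$ to $1$ and sets $\ell_2$, $a^2$ and all marks to $0$. All points of $q$ are proper, and $\omega=a^1$ on them.

The set $\Gamma_0$ consists of the following permissions.

(R1) A bit of $a^i$ may be flipped if $\ell_i=0$ and the marks of both its literals are $0$.

(R2) A mark $y_v$ may be flipped if $v$ is supported and the marks of all its successors are $0$. For $v=o$, some lock must also be $0$.

(R3) A lock may be flipped if the other lock and $y_o$ are $1$.

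By the normalization, the permission for each variable is a union of at most two rules of width at most $3$.

**Claim 4.** *The two ends of an edge of $\Gamma_0$ violate the same conditions.*

*Proof.* In each of (R1)–(R3), every condition containing the flipped variable holds at both ends. The other conditions are unaffected. ∎

**Claim 5.** *The values of $\omega$ at two adjacent proper points are equal, adjacent, or related by $H$. Two proper points lie in the same cell of $\Gamma_0$ if and only if their values of $\omega$ lie in the same component of $H$.*

*Proof.* An edge between proper points can change $\omega$ only by flipping a bit of the active register or by flipping $\ell_1$. In the second case, (L1) gives $\ell_2=1$ and (L2) gives $y_o=1$, so the two values are related by $H$. This proves the first statement.

At a proper point the lock of the active register is $1$, so (R1) never changes that register. Together with Claim 4, this shows that $\omega$ stays within one component of $H$ on the cell of a proper point.

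For the converse, start at a proper point. If both locks are $1$, use (R3) to reset $\ell_2$. Then erase all marks in reverse topological order by (R2). Now the inactive register can be overwritten by (R1). None of these steps changes $\omega$. Hence a proper point with $\omega=u$ lies in the cell $[u]_1$ or $[u]_2$, where $[u]_i$ contains all points with zero marks, with $a^i=u$, and with $\ell_i$ as the only lock equal to $1$.

Let $(u,u')\in H$. From such a point of $[u]_1$, write $u'$ into $a^2$. Set the marks of all nodes that evaluate to $1$, in topological order. This includes $o$. Set $\ell_2$, reset $\ell_1$, and erase the marks. Thus $[u]_1=[u']_2$. By reflexivity $[u]_1=[u]_2$ for every $u$, and the claim follows. ∎

To finish the proof of the lemma, add one variable $z$. Put $G(w,z)=g(\omega(w))$ if $z=0$ and $w$ is proper, and $G(w,z)=0$ otherwise. The assignment $q$ together with $z=0$ turns $G$ into $g$.

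By Claims 4 and 5, the rules $\Gamma_0$ are valid for $G$. Add rules allowing $z$ to be flipped whenever a condition is violated, and allowing any other variable to be flipped when $z=1$. These are $O(s)$ valid rules of width at most $3$. They gather into one cell all points at which $z=1$ or $w$ is improper. By Claim 5, the remaining points form at most two cells. Lemma 2 is proved. ∎

## 8 Short tests: exponential search

A test made of narrow rules can be found by querying all such rules. We now show that wide rules can be hidden, even from a learner who is given a promise.

**Theorem 6.** *For each $k\ge1$ there are $2^k$ functions of the same $O(k)$ variables, each with $t=O(k)$, whose identification requires at least $(2^k-1)/4$ membership and relevance queries in the worst case. This holds even if the target is known to be one of them.*

*Proof.* Consider words $u=(b^0,b^1,\varepsilon)$, where $b^0,b^1\in\{0,1\}^k$ and $\varepsilon$ is a bit. Let $\pi(u)$ be the parity of all bits of $u$, and call $b^{\pi(u)}$ the *key* of $u$. For $s\in\{0,1\}^k$, let $g^s$ be obtained by negating $\pi$ on the words with key $s$. Also put $g^*=\pi$.

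Let $H$ relate words with the same parity and the same key. This equivalence relation has a circuit of size $O(k)$. Construct $W$, $\omega$, $q$ and $\Gamma_0$ for it as in Section 7. For $s\in\{0,1\}^k\cup\{*\}$, put
$$G^s(w)=\begin{cases}g^s(\omega(w)),&\text{if $w$ is proper},\\ 1,&\text{if $w$ violates exactly one condition},\\ 0,&\text{otherwise}.\end{cases}$$
Let $D$ be obtained by negating $G^*$ on the proper points. It has a circuit of size $O(k)$. By Lemma 2, there are a function $E(w,v)$ of $O(k)$ variables and a vector $v^0$ such that $E(w,v^0)=D(w)$ and $t(E)=O(k)$. Define
$$f^s(w,v,z_1,z_2)=\begin{cases}G^s(w),&\text{if } z_1+z_2=0,\\ D(w),&\text{if } z_1+z_2=1,\\ E(w,v),&\text{if } z_1+z_2=2.\end{cases}$$
We refer to the three cases as layers $0$, $1$ and $2$.

*A short test.* Fix $s\in\{0,1\}^k$. A test for $E$ determines layer $2$. Rules allowing each bit of $v$ to be flipped when $z_1=0$ or $z_2=0$ show that the other layers do not depend on $v$. Two rules allowing $z_i$ to be flipped when $z_{3-i}=1$ and $v=v^0$ then determine layer $1$. Rules allowing $z_1$ to be flipped when $z_2=0$ and a condition is violated determine layer $0$ at all improper $w$.

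The rules $\Gamma_0$, restricted to layer $0$, are valid by Claims 4 and 5. They force the value at a proper $w$ to depend only on the parity and the key of $\omega(w)$. It remains to determine one value for each parity and each key. We do this inside the subcube given by $q$, $v=v^0$ and $z_1=z_2=0$, where $f^s$ becomes $g^s$.

The projection of $g^s$ induced by $b^1=s$ has exactly one true point, and its domain contains words of parity $0$ with every key. The projection induced by $b^0=s$ has exactly one false point, and its domain contains words of parity $1$ with every key. These projections are a conjunction and a disjunction of $k+1$ literals. By Theorem 1, each has a test of length $k+3$. Altogether, $t(f^s)=O(k)$.

*The lower bound.* Call a point an *$s$-point* if it lies in layer $0$, its part $w$ is proper, and $\omega(w)$ has key $s$. The function $f^s$ differs from $f^*$ exactly at the $s$-points. These sets are non-empty and pairwise disjoint. We show that each query distinguishes $f^*$ from at most four functions $f^s$.

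A membership query does so for at most one $s$. If $f^*$ answers "relevant", fix a witnessing edge. It remains a witness for all but at most two $s$.

Now let a rule $p\rhd x$ be valid for $f^*$ but not for $f^s$. It has an edge with exactly one end at an $s$-point. Thus $x$ is not a bit of $v$. Nor is it $z_1$ or $z_2$, because $D\ne G^*$ on proper points. So this edge lies in layer $0$ and joins a proper point $w$ with key $s$ to some $w'\in W$.

The point $w'$ is improper. Otherwise, by Claim 5, the words $\omega(w)$ and $\omega(w')$ would have either the same key or different parities. In the first case both ends would be $s$-points, and in the second the rule would be invalid for $f^*$.

Let $\xi$ be a bit of the register active at $w$ such that $x$ is neither $\xi$ nor the mark of a literal of $\xi$. This excludes at most one bit of that register. Suppose that $p$ leaves $\xi$ free. Flipping $\xi$ in both $w$ and $w'$ gives another edge of the rule.

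The bit $\xi$ occurs only in the conditions of its two literal nodes. These conditions do not contain $x$, so they hold at both $w$ and $w'$, and they behave identically at the two new ends. At most one of them fails after the flip, since one of the two literals is true.

- If neither fails, the proper end stays proper and changes its value, while the improper end keeps its value.
- If one fails, the first end now violates exactly one condition and the second violates at least two.

In both cases $f^*$ is not constant on the new edge, a contradiction.

Hence $p$ assigns all but at most one bit of the register active at $w$. For a given $p$, each of the two registers therefore offers at most two possibilities for $\omega(w)$. This leaves at most four values of $s$.

Finally, answer all queries according to $f^*$. As long as fewer than $(2^k-1)/4$ queries have been made, at least two functions $f^s$ remain consistent with the answers. ∎

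## 9 Conclusions

Relevance queries can establish the structure of a function without assuming it. For read-once functions this takes at most $\lfloor3n/2\rfloor+2$ answers, and the exact number can be read off the top of the tree. The sums $S(f_p)$, which contain the relevance counts when the target is known to be read-once, lose this power when the promise is removed.

For projection-closed classes, polynomial tests and reliable identification with polynomially many queries are equivalent. For finite bases containing the standard one, the only obstacle is an antipodal projection of a gate. Without closure under projections, short tests express all of PSPACE/poly and can be exponentially hard to find.

We leave two questions open. Does Theorem 5 remain true with rules of width two? And do functions with polynomially bounded $t^*$ have circuits of polynomial size?
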